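# An Impossibility Theorem for Normalized Monotone Measures in Multiclass Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask the following question: can a measure that treats every example as evidence for its own label, and against the others, always become accurate given enough data? With three or more labels it cannot, even when the classifier is easy to learn. We consider measures that output a probability vector over labels and are *monotone*: adding an example never raises the weight of a different label. We construct one class of three-label classifiers, on a countable domain, that empirical risk minimization learns from $m$ examples with error $O(\log m/m)$ under every distribution. In the worst case over classifiers and distributions, every such measure gives wrong labels an expected weight of at least $1/6$ for every $m$, and at least $1/3$ in the limit superior. On the distributions used in the proof, $1/3$ is optimal for three labels, while a monotone measure for two labels has vanishing error.

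## 1 Introduction

People affected by an automated decision often cannot query the system that made it. What they can obtain is a record of its past decisions, and any account of the system must then be argued from these cases. Sliwinski, Strobel and Zick (2019) axiomatize such arguments for binary classifiers. Their central axiom is *monotonicity*: a new case that agrees with a claim cannot weaken it, and one that contradicts it cannot strengthen it. Together with five other axioms, it characterizes their monotone influence measures (MIM). They leave multiclass domains open.

Monotone multiclass measures are easy to write down. What matters is whether they can also be *right*. Some classifiers cannot be inferred from data by any method, so the reasonable hope is that a monotone measure succeeds whenever some method does, perhaps with much more data. We show that this hope fails:

> *With three labels, there is a learnable class of classifiers on which no amount of data makes a monotone, probability-valued measure reliable across distributions.*

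### 1.1 Our Contribution

We assume only that weights form a probability vector and that they are monotone (Section 3). We require no symmetry, continuity, additivity or computability. In particular, the measure may compare examples from different classes in any way it likes.

Our main result (Theorem 6.1) gives a class $\mathcal H$ of three-label classifiers, each a function of two sets from a family of VC dimension below 170. On $\mathcal H$, the worst-case expected weight that such a measure gives to wrong labels is at least $1/6$ at every sample size, and its limit superior is at least $1/3$. The hard distribution depends on the measure and the sample size. The result carries over to probability-valued multiclass influence measures (Corollary 6.2). On the hard distributions, the optimal limiting error is $0$ with two labels and exactly $1/3$ with three (Theorem 7.1).

The proof arranges learning tasks in Condorcet cycles, so that every test point of every task lies on a cycle (Section 4). The main difficulty is to realize all these tasks with classifiers of *bounded* dimension, however large the tasks are (Section 5).

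### 1.2 Related Work

Monotonicity is a learning counterpart of the participation axiom in voting, which Moulin (1988) shows to conflict with Condorcet consistency. Lemma 3.1 is the classical triangle inequality of stochastic choice (Block & Marschak, 1960). Our contribution is to show that accuracy on a learnable class forces its violation.

The closest work in learning theory concerns rules that model each class separately and compare the resulting scores. Goldberg (2006) asks how restrictive this is. Long, Servedio and Simon (2007) give a learning problem that discriminative algorithms solve and generative ones do not. These works restrict how a rule is built. We restrict only how it responds to data, and Section 7 shows that monotone measures can make real use of comparisons between classes.

Bilodeau, Jaques, Koh and Kim (2024) prove impossibility results for complete and linear attributions. Fokkema, de Heide and van Erven (2023) do so for continuous attributions that provide recourse. Neither concerns the response to new data. The word "monotone" is also used for learning curves (Bousquet et al., 2022) and for adversaries that add correctly labeled points (Larsen, Pabbaraju & Shetty, 2026); those notions differ from ours.

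Simple partial labelings need not extend to a class of bounded VC dimension (Alon, Hanneke, Holzman & Moran, 2021), so the domain must be built with care. Our one substantial imported tool is the existence of highly acyclic finite groups (Otto, 2012). Januszkiewicz and Świątkowski (2006) give related constructions.

## 2 The Model

Let $\mathcal D$ be a countable domain and $\mathcal Y$ a finite label set. Unless stated otherwise, $\mathcal Y$ contains $\mathbb Z_3=\{0,1,2\}$. A *dataset* $\mathcal X$ is a finite multiset of labeled points. A *measure* $\phi$ takes a point of interest $x$ and a dataset, and assigns each label $\ell$ a weight $\phi_\ell(x,\mathcal X)$. This weight expresses how strongly the data support giving $x$ the label $\ell$.

For a class $\mathcal H$ of classifiers $c:\mathcal D\to\mathcal Y$, define
$$\mathrm{Err}_m(\phi)=\sup_{c\in\mathcal H,\;D}\ \mathbb E\big[1-\phi_{c(x)}(x,\mathcal X)\big].$$
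Here $x$ and the $m$ points of $\mathcal X$ are drawn independently from the distribution $D$, and $\mathcal X$ is labeled by $c$. If $\phi$ lists the output probabilities of a deterministic or randomized learner, this is its worst-case misclassification rate.

## 3 Axioms for Multiclass Measures

We use two axioms.

1. **Normalization:** the weights $\phi_\ell(x,\mathcal X)$ are nonnegative and sum to 1.
2. **Monotonicity:** if $y$ has label $\ell$, then $\phi_k(x,\mathcal X\cup\{y\})\le\phi_k(x,\mathcal X)$ for every $k\ne\ell$.

Together they imply that adding $y$ does not lower $\phi_\ell$. The nearest neighbor rule satisfies both. So does the kernel vote $\phi_\ell\propto1+\sum_{y\text{ labeled }\ell}\kappa(x,y)$, for any $\kappa\ge0$.

### 3.1 From Influence to Label Weights

Sliwinski et al. interpret the influence of feature $i$ as the predicted effect of raising it on the likelihood of a label. Under their monotonicity axiom, a new point $y$ with $y_i>x_i$ counts for its own label and against the other one. With two labels a single number describes the effect, since what one label gains the other loses. With more labels, the natural report gives a weight to each possible outcome of raising the feature. Our axioms express the same two properties for this report. Corollary 6.2 makes the translation explicit.

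### 3.2 Monotonicity Forbids Cycles

The next lemma says that no measure can confidently prefer label 0 to 1, label 1 to 2, and label 2 to 0.

**Lemma 3.1.** *Let $\phi$ satisfy Axioms 1 and 2. For $\ell\in\mathbb Z_3$, let $\mathcal X_\ell$ be a dataset whose points all have label $\ell$. For every $x$ and $\delta\in\{1,2\}$,*
$$\sum_{\ell\in\mathbb Z_3}\big(1-\phi_\ell(x,\mathcal X_\ell\cup\mathcal X_{\ell+\delta})\big)\ge1.$$

*Proof.* Let $w=\phi(x,\mathcal X_0\cup\mathcal X_1\cup\mathcal X_2)$. The $\ell$-th term is at least the total weight of the labels other than $\ell$ and $\ell-\delta$. Adding $\mathcal X_{\ell-\delta}$ raises none of these weights, so the term is at least $1-w_\ell-w_{\ell-\delta}$. The sum is thus at least $3-2(w_0+w_1+w_2)\ge1$. ∎

## 4 A System of Cyclic Tasks

Fix $L\ge2$, and call the elements of $[L]$ *heights*. We build a finite system of two-label tasks in which every point of every task lies on a cycle as in Lemma 3.1.

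### 4.1 Tasks, Tags and Triangles

A *frame* is a finite set $\mathcal T$ of *tasks*, with permutations $\rho_1,\dots,\rho_L$ and a map $\lambda:\mathcal T\to\mathbb Z_3^L$. We require that the permutations together act transitively, that $\rho_i^3=\mathrm{id}$, and that $\lambda(\rho_i\tau)=\lambda(\tau)+e_i$. The simplest frame is $\mathcal T_0=\mathbb Z_3^L$.

The *missing label* of $\tau$ is $\mu(\tau)=\sum_j\lambda_j(\tau)$. Height $j$ is *present* in $\tau$ if $\lambda_j(\tau)\ne\mu(\tau)$. A *triangle* is an orbit of some $\rho_i$. Across its three tasks $\mu$ takes all three values, while $\lambda_i-\mu$ and all $\lambda_j$ with $j\ne i$ are constant. So each height $j\ne i$ is present in exactly two of the tasks, and height $i$ is present in all or none.

We refine frames by the standard mod 2 homology cover. The incidence graph between tasks and triangles has edge set $\mathcal T\times[L]$. For $f\in\mathbb F_2^{\mathcal T\times[L]}$, put
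$$\rho_i(\tau,f)=\big(\rho_i\tau,\ f+\mathbf 1_{(\tau,i)}+\mathbf 1_{(\rho_i\tau,i)}\big).$$
Let $\mathcal T^+$ be one orbit of the group these maps generate. It is a frame, with $\lambda(\tau,f)=\lambda(\tau)$.

For $U\subseteq\mathcal T$, the *$U$-view* of $(\tau,f)$ is the restriction of $f$ to $(\mathcal T\setminus U)\times[L]$. The $U$-view determines the view for every superset of $U$. The views for $U$ and $U'$ together determine the view for $U\cap U'$.

**Lemma 4.1.** *Let $(\tau,f),(\tau',f')\in\mathcal T^+$ with $\tau,\tau'\in U$.*

*(a) If they lie in a common triangle, they have the same $U$-view.*

*(b) If they have the same $U$-view, then $\tau$ and $\tau'$ are joined by a sequence of tasks in $U$, with consecutive tasks in a common triangle.*

*(c) If they have the same $U$-view and no triangle contains two tasks of $U$, they are equal.*

*Proof.* In (a), $f$ and $f'$ differ only on edges at $\tau$ and $\tau'$.

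In general, $f+f'$ is the mod 2 edge set of a walk from $\tau$ to $\tau'$. Its nodes of odd degree are therefore $\tau$ and $\tau'$, or there are none if $\tau=\tau'$. Equal views mean that it uses only edges at tasks in $U$. The two odd nodes lie in one component, which gives (b). In (c), every triangle node has even degree at most 1. Hence $f=f'$, and so $\tau=\tau'$. ∎

Let $\mathcal T_1=\mathcal T_0^+$ and $\mathcal T_2=\mathcal T_1^+$. We now give the tasks their contents.

- Let $U_j\subseteq\mathcal T_0$ consist of the tasks in which $j$ is present. For each present height $j$, a task of $\mathcal T_1$ has the *pre-point* $t=(j,\text{its }U_j\text{-view})$.
- Let $U_t\subseteq\mathcal T_1$ consist of the tasks with pre-point $t$. For each pre-point $t$ of its image in $\mathcal T_1$, a task $\tau\in\mathcal T_2$ has the *point* $p=(t,\text{its }U_t\text{-view})$. This point has height $h(p)=j$, and its label in $\tau$ is $\lambda_j(\tau)$.
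- Let $M_\ell\subseteq\mathcal T_1$ consist of the tasks with $\mu\ne\ell$. For each $\ell\ne\mu(\tau)$, the task $\tau\in\mathcal T_2$ has the *tag* $(\ell,\text{its }M_\ell\text{-view})$. The *class* of this tag in $\tau$ is the set of points labeled $\ell$.

Tags are bookkeeping devices and will not belong to the domain. We identify a triangle of $\mathcal T_2$ with the set of points and tags of its tasks.

By Lemma 4.1(a), a triangle of $\rho_i$ has three tags, one for each label, and one point at each height $j\ne i$. These points keep their labels throughout the triangle, so they split into three *cores*, one for each tag. If height $i$ is present, there is one more point, the *pivot*. Each task of the triangle consists of two tags, their cores, and the pivot if there is one. For some $\delta\in\{1,2\}$, the task in which the pivot has label $\ell$ has labels $\ell$ and $\ell+\delta$. This is the cycle we need.

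**Lemma 4.2.** *The tasks of $\mathcal T_2$ have the following properties.*

**(P1)** *Two tasks with the same two tags are equal.*

**(P2)** *Suppose four points lie in the class of a tag $R$ in some task. Then every triangle containing them contains $R$, and has one of them in the core of $R$.*

*Proof.* Two tasks with the same tags have the same $(M_\ell\cap M_{\ell'})$-view, for two distinct labels $\ell,\ell'$. This intersection contains one task of each triangle of $\mathcal T_1$. So (P1) follows from Lemma 4.1(c).

For (P2), first take three points in the class of $R$ in a task $\tau$. Let $\ell$ be their label and $t_1,t_2,t_3$ their pre-points. Let $U\subseteq\mathcal T_0$ consist of the tasks in which their three heights are present.

We claim that moves within $U$ preserve the property that at least two of these heights have label $\ell$. A move changes one label, and it changes $\mu$. To destroy the property, it must alter one of exactly two heights labeled $\ell$. The other two heights then keep their distinct labels, and the new value of $\mu$ equals one of these. So the move leaves $U$, which proves the claim.

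By Lemma 4.1(b), every task of $U_{t_1}\cap U_{t_2}\cap U_{t_3}$ has the property. In particular, this intersection lies in $M_\ell$. The three points therefore determine the $M_\ell$-view. Hence every task containing them has the tag $R$, with at least two of them in its class.

Among four points of a triangle, some three lie in one of its tasks: either one of the four is the pivot, or two share a core. Two of these three are in the class of $R$ there, and at most one is the pivot. ∎

### 4.2 Removing Short Cycles

For a group $G$ with generators indexed by $E$ and for $\alpha\subseteq E$, let $G[\alpha]$ be the subgroup generated by $\alpha$. Below, a *coset* is a set of the form $gG[\alpha]$.

**Theorem 4.3** (Otto, 2012; see also Otto, 2018). *Let $E$ be finite, let $N\ge3$, and let $Q$ be a finite group generated by involutions indexed by $E$. There is a finite group $G$, generated by involutions indexed by $E$, with a generator-preserving homomorphism onto $Q$, such that:*

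*(a) $G[\alpha]\cap G[\beta]=G[\alpha\cap\beta]$ for all $\alpha,\beta\subseteq E$;*

*(b) in every cyclic sequence of between 3 and $N$ cosets in which consecutive cosets meet, some three consecutive cosets have a common element.*

Otto calls such groups $N$-acyclic. Condition (a) excludes his coset cycles of length 2 and, given (a), condition (b) excludes those of lengths $3,\dots,N$. We derive a version of his hypergraph covering theorem that also preserves probabilities and functional dependencies.

**Lemma 4.4.** *Let $\mathcal S$ be a finite nonempty family of finite sets, and let $N\ge4$. There are a finite graph $\mathcal G$, a map $\pi$ from its vertices to $\bigcup\mathcal S$, and for each $s\in\mathcal S$ a distribution on vertex sets mapped bijectively onto $s$, called* lifts *of $s$, such that:*

1. *The cliques of $\mathcal G$ are exactly the subsets of lifts, and $\mathcal G$ has no induced cycle of length between 4 and $N$.*
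2. *The parts over $s\cap s'$ of a random lift of $s$ and a random lift of $s'$ have the same distribution.*
3. *Let $J\ne\emptyset$, and suppose every member of $\mathcal S$ containing $J$ contains $t$. Then two lifts with the same vertices over $J$ have the same vertex over $t$.*

*Proof.* Let $E$ be the set of unordered pairs of distinct members of $\mathcal S$, and apply Theorem 4.3 with $Q=\mathbb F_2^E$. We obtain a homomorphism $\partial:G\to\mathbb F_2^{\mathcal S}$ sending the generator $\{s,s'\}$ to $\mathbf 1_s+\mathbf 1_{s'}$. Fix $s_0\in\mathcal S$, and say that $g$ is *over $s$* if $\partial g=\mathbf 1_s+\mathbf 1_{s_0}$.

Let $G_J$ be generated by the pairs whose members both contain $J$, and write $G_t$ for $G_{\{t\}}$. By (a), $G_J=\bigcap_{t\in J}G_t$. A random lift of $s$ is
$$\{(t,gG_t):t\in s\},\qquad g\text{ uniform among the elements over }s.$$
The vertices of $\mathcal G$ are the pairs that occur in lifts, and $\pi$ is the first coordinate. Distinct vertices are adjacent when their cosets meet. Lifts are thus cliques, and (b) excludes the short induced cycles.

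By (b), three pairwise intersecting cosets have a common element. By (a), a nonempty intersection of cosets is a coset. By induction, the cosets of any clique have a common element $g$.

Let $J$ be the image of this clique under $\pi$. For each $t\in J$, the element $g$ is the product of an element over a set containing $t$ and an element of $G_t$. Hence $\partial g+\mathbf 1_{s_0}$ is supported on sets containing $t$. Its support thus consists of sets containing all of $J$, and it has odd size. Multiplying $g$ on the right by generators of $G_J$, we cancel all but one of these sets in pairs. The result is over the remaining set and still lies in all the cosets. So the clique is contained in a lift, which proves (1).

Right multiplication by $\{s,s'\}$ is a bijection from the elements over $s$ to those over $s'$. It preserves $gG_t$ for $t\in s\cap s'$, which proves (2). In (3), the two group elements differ by an element of $G_J\subseteq G_t$. ∎

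Apply Lemma 4.4 to the triangles of $\mathcal T_2$, with $N=2^{180}L$, and call the resulting graph $\mathcal G_L$. From now on, "triangle" means a lifted triangle, and "task" means its part over one of the three original tasks. Heights, labels, tags, cores and pivots are inherited.

Properties (P1) and (P2) remain true. Indeed, two tags force all points of their task, and four points of a class force its tag. Part 3 of the lemma carries both dependencies to the lifts. The statement about cores follows by projection.

## 5 Classifiers of Bounded Dimension

Let $\mathcal D$ be the disjoint union, over $L\ge2$, of the points of $\mathcal G_L$. For each task we define a set that separates its two classes.

Let the task have tags $u$ and $v$, in either order, with classes $A$ and $B$ respectively. Let $d$ be the distance in the subgraph of $\mathcal G_L$ induced by the tags. For tags $R$ and points $p$ of $\mathcal G_L$, put
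$$\Psi(R)=\min\{2d(u,R),\ 2d(v,R)+1\},\qquad \psi(p)=\min\{\Psi(R):R\text{ is adjacent to }p\}.$$
These values may be infinite. Define
$$C_{u,v}=\{p\notin B:\ \psi(p)\text{ is even and }\psi(p)\le2h(p)\}.$$
Thus a point outside $B$ is included if it is at least as close to $u$ as to $v$, and lies within a radius given by its own height. Clearly $C_{u,v}$ contains $A$ and misses $B$. Let $\mathcal C$ be the family of all these sets.

We use three immediate facts about $\Psi$. It equals 0 only at $u$ and 1 only at $v$. It changes by at most 2 between adjacent tags. A tag with $2\le\Psi<\infty$ has a neighbor whose value is smaller by 2.

We begin with a standard property of graphs without short induced cycles. Let $W_t$ be the set of tags with $\Psi\le t$.

**Lemma 5.1.** *Let $0\le t\le2L+1$. Let $Q$ be a clique disjoint from $W_t$, each of whose vertices has a neighbor in $W_t$. Then a single tag of $W_t$ is adjacent to all of $Q$.*

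*Proof.* The graph induced by $W_t$ is connected, with diameter at most $t+1$. Choose $R_0\in W_t$ with as many neighbors in $Q$ as possible, and suppose it misses $q\in Q$. Take a shortest path $R_0,\dots,R_n$ in $W_t$ to a neighbor of $q$.

Let $q'\in Q$ be adjacent to $R_0$, and let $R_i$ be its last neighbor on the path. If $i<n$, then $q',R_i,\dots,R_n,q$ is an induced cycle of length between 4 and $t+4\le N$, which is impossible. So $R_n$ is adjacent to every such $q'$ and also to $q$. This contradicts the choice of $R_0$. ∎

Next we show that our sets look like thresholds on *every* task, including the tasks they were not designed for.

**Lemma 5.2.** *Let $Y$ be a class of any task. Every $C\in\mathcal C$ agrees on $Y$ with a set $\{p:h(p)\ge\theta\}$, where $\theta\le\infty$, except at 10 points or fewer. Consequently, $\mathcal C$ shatters at most 21 points of $Y$.*

*Proof.* We may assume that $C=C_{u,v}$ and $Y$ come from the same $\mathcal G_L$. Let $R$ be the tag of $Y$ and let $t=\Psi(R)$. Every $p\in Y$ has $\psi(p)\le t$.

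*Step 1: at most three points of $Y$ have $\psi\le\min\{t-3,2L\}$.* Suppose there are four. By Lemma 5.1, they have a common neighboring tag $R'$ with $\Psi(R')\le\min\{t-3,2L\}$. Some triangle contains $R'$ and the four points, and by (P2) it contains $R$. Then $\Psi(R)\le\Psi(R')+2$, a contradiction.

If $t>2L+2$, Step 1 already gives $|C\cap Y|\le3$. So assume $t\le2L+2$.

*Step 2: at most three points of $Y\setminus B$ have $\psi=t-1$.* Suppose there are four, so that $t\ge1$. Apply Lemma 5.1 to the clique formed by these points and $R$. We obtain a common neighbor $R'\in W_{t-1}$, and necessarily $\Psi(R')=t-1$. Some triangle contains $R$, $R'$ and the four points. By (P2), one of the points, say $p$, is in the core of $R$ there. So $p$ is in the class of $R$ in the task with tags $R,R'$, which is unique by (P1).

If $t=1$, then $R=v$ and $R'=u$, so $p\in B$, a contradiction. If $t\ge2$, both $R$ and $R'$ have neighbors in $W_{t-2}$. Lemma 5.1 gives a common neighbor $R''\in W_{t-2}$. A triangle containing $R,R',R''$ contains the task with tags $R,R'$, and hence contains $p$. So $\psi(p)\le t-2$, again a contradiction.

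*Step 3: if $R\ne v$, then $|Y\cap B|\le3$.* Otherwise, apply (P2) to four points of $Y\cap B$ and a triangle containing the task of $Y$. One of the points lies in the core of $v$, so it cannot be in the class of $R$ in a task of that triangle.

Discard the at most nine points counted in these steps. If $t$ is odd, every remaining point lies in $B$ or has $\psi\in\{t-2,t\}$, so it is outside $C$. If $t$ is even, then $R\ne v$, and every remaining point lies outside $B$ and has $\psi\in\{t-2,t\}$. Apart from the possible point of height $t/2-1$, such a point is in $C$ exactly when its height is at least $t/2$.

Finally, sort 22 points of $Y$ by height and consider the pattern in, out, in, out, and so on. It differs from every threshold in each of its 11 consecutive pairs, so $\mathcal C$ does not realize it. ∎

We pass from classes to arbitrary sets by counting through a separator, in the spirit of the bounds for balls in graphs of Chepoi, Estellon and Vaxès (2007).

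**Theorem 5.3.** *The VC dimension of $\mathcal C$ is less than 170.*

*Proof.* Suppose a set $P$ of $k=170$ points is shattered. It lies in a single $\mathcal G_L$. For each nonempty subset of $P$, choose a set $C_{u,v}$ with that trace on $P$.

Let $V$ consist of $P$ and the following vertices for each chosen set: the tags $u$ and $v$, and, for each $p\in P$ with $\psi(p)\le2L$, a path of tags attaining $\psi(p)$. Then
$$|V|\le k+2^k\big(2+k(L+1)\big)\le N,$$
so the graph induced by $V$ is chordal. Computing $\Psi$ and $\psi$ inside this graph changes none of the chosen traces, and we do so from now on.

A chordal graph has a tree decomposition into cliques (Gavril, 1974). A central bag gives a clique $Z$ such that every component of $V\setminus Z$ contains at most $k/2$ points of $P$. The clique $Z$ lies in a triangle, so it has at most three tags and its points are covered by three classes. Since $P\cap Z$ is shattered, Lemma 5.2 gives $|P\cap Z|\le63$.

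At most six chosen sets have both $u,v\in Z$. For any other chosen set, the adjacent tags $u,v$ lie in $K\cup Z$ for a unique component $K$. There are at most $k+1$ possibilities for $P\cap K$. Given this set, there are at most $2^{k/2+63}$ possible traces on $P\cap(K\cup Z)$.

It remains to count traces on $P'=P\setminus(K\cup Z)$. No point of $P'$ is in $B$, since the points of $B$ are adjacent to both $u$ and $v$. Every path of tags from $u$ or $v$ to a neighbor of $p\in P'$ meets $Z$. Hence
$$\psi(p)=\min_{\text{tags }R\in Z}\big(\Psi(R)+2d(R,p)\big),$$
where $d(R,p)$ is the least distance from $R$ to a tag adjacent to $p$.

If no tag of $Z$ has finite $\Psi$, the trace on $P'$ is empty. Otherwise $\Psi(R)=a+\delta_R$ on the tags of $Z$, for an integer $a$ and offsets $\delta_R\in\{0,1,2\}$. Fix the offsets and the parity of $a$, which can be done in at most 54 ways. As $a$ grows, the traces on $P'$ form a decreasing chain. So there are at most $54(k+1)$ traces on $P'$, including the empty one.

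Altogether, the number of traces on $P$ is at most
$$7+54\cdot171^2\cdot2^{148}<2^{170},$$
a contradiction. ∎

## 6 The Impossibility Theorem

Let $\mathcal H$ consist of all classifiers
$$c(p)=F\big(\mathbf 1_C(p),\mathbf 1_{C'}(p)\big),\qquad C,C'\in\mathcal C,\quad F:\{0,1\}^2\to\mathbb Z_3.$$
Every task is labeled correctly by a member of $\mathcal H$. For a task whose classes each have at least four points, the *task distribution* picks a class uniformly, and then a uniform point of that class. It is labeled as in the task.

**Theorem 6.1.** *Empirical risk minimization learns $\mathcal H$ with expected error $O(\log m/m)$ under every distribution. However, every measure $\phi$ satisfying Normalization and Monotonicity has*
$$\mathrm{Err}_m(\phi)\ge\frac16\quad\text{for every }m,\qquad\text{and}\qquad\limsup_{m\to\infty}\mathrm{Err}_m(\phi)\ge\frac13.$$
*Both bounds hold with the supremum restricted to task distributions.*

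*Proof.* By Theorem 5.3 and Sauer's lemma, $\mathcal H$ has at most $81(m+1)^{338}$ restrictions to any $m$ points. The first claim follows by the usual double-sample argument (Blumer, Ehrenfeucht, Haussler & Warmuth, 1989).

For the lower bounds, fix $m$ and $\varepsilon\in(0,1)$, and let $L$ be large. We treat two sampling schemes together.

- In the *fixed* scheme, $a\sim\mathrm{Bin}(m,1/2)$ and $b=m-a$. Put $\gamma=1/2$.
- In the *Poisson* scheme, $a$ and $b$ are independent Poisson variables with mean $m/2$. Put $\gamma=1$.

These are the class counts in a sample from a task distribution, of size $m$ and of size $\mathrm{Poisson}(m)$ respectively.

Let $x$ be the point of height $i$ in a task $\tau$. Draw $a$ independent uniform points from the class of $x$ with $x$ removed, and $b$ from the other class. Let $e(\tau,i)$ be the expected weight that $\phi$ then gives to wrong labels at $x$.

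*One triangle.* Consider a triangle with a pivot $x$ of height $i$, three nonempty cores, and tasks $\tau_0,\tau_1,\tau_2$. We claim that
$$e(\tau_0,i)+e(\tau_1,i)+e(\tau_2,i)\ge\gamma.\tag{1}$$
In the task where $x$ has label $\ell$, the data are drawn from the cores labeled $\ell$ and $\ell+\delta$.

In the Poisson scheme, draw an independent sample $\mathcal X_\ell$ of size $\mathrm{Poisson}(m/2)$ from each core. Then $\mathcal X_\ell\cup\mathcal X_{\ell+\delta}$ has the right distribution for this task, and Lemma 3.1 gives (1).

In the fixed scheme, use the same $a$ in all three tasks and draw $a$ points $\mathcal X_\ell$ from each core. With probability at least $1/2$ we have $a\le b$. In that case, the task's data can be generated as $\mathcal X_\ell\cup\mathcal X_{\ell+\delta}$ together with $b-a$ further points labeled $\ell+\delta$. These points cannot raise $\phi_\ell$, so Lemma 3.1 again gives (1).

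*Averaging.* Choose a uniform task of $\mathcal T_2$ and an independent uniform height $i$. Take a random lift of the corresponding triangle of $\rho_i$, and let $\tau$ be its task over the chosen one. Since $\rho_i$ is a bijection of $\mathcal T_2$, the three tasks of this triangle, each paired with $i$, are identically distributed. By part 2 of Lemma 4.4, *$\tau$ is independent of $i$*.

Call $(\tau,i)$ *good* if the triangle has a pivot and all three cores have sizes in $[(1-\varepsilon)L/3,\,(1+\varepsilon)L/3]$. This depends only on $\lambda(\tau)$ and $i$, and it holds for all three tasks of the triangle or for none. The vector $\lambda(\tau)$ is uniform on $\mathbb Z_3^L$. So the probability $\beta_L$ of being good tends to $2/3$ as $L\to\infty$.

By (1), $\mathbb E[e(\tau,i);\ \text{good}]\ge\gamma\beta_L/3$. By independence, some task $\tau$ satisfies
$$\sum_{i:\ (\tau,i)\text{ good}}e(\tau,i)\ \ge\ \frac{\gamma\beta_LL}{3}.$$

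*The hard distribution.* Both classes of this task have sizes between $(1-\varepsilon)L/3$ and $(1+\varepsilon)L/3+1$. Its task distribution therefore gives each point mass at least $1/(2(1+\varepsilon)L/3+2)$. A true sample can be coupled with the sample defining $e(\tau,i)$ so that they agree unless the true sample contains $x$. This has probability at most $3m/((1-\varepsilon)L)$. The error on the task distribution is thus at least
$$\frac{\gamma\beta_LL/3}{2(1+\varepsilon)L/3+2}-\frac{3m}{(1-\varepsilon)L},$$
which tends to $\gamma/(3(1+\varepsilon))$ as $L\to\infty$.

Now let $\varepsilon\to0$. The fixed scheme gives $\mathrm{Err}_m(\phi)\ge1/6$. The Poisson scheme gives $\mathbb E[\mathrm{Err}_M(\phi)]\ge1/3$ for $M\sim\mathrm{Poisson}(m)$, and letting $m\to\infty$ proves the last bound. ∎

The proof uses the axioms only on datasets that $\mathcal H$ labels correctly. Indeed, in a triangle containing $u$ and $v$, the set $C_{u,v}$ contains two cores and misses the third, so two such sets label all three cores. Thus the conflict arises from correct data alone.

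We now return to feature influence. Identify $\mathcal D$ with $\mathbb N$, and let a datapoint $(z,b)$ have a numerical feature $z\in\mathbb N$ and a binary feature $b$.

**Corollary 6.2.** *Suppose an influence measure reports, for the feature $b$, a probability vector over the labels to which raising $b$ may lead. Suppose that adding a point $y$ with $y_b>x_b$ never raises the weight of a label other than that of $y$. Then for every $m$ and $\varepsilon>0$ there are a classifier $c$, with $c(\cdot,0)=0$ and $c(\cdot,1)\in\mathcal H$, and a distribution $D$ with the following property.*

*Draw $z,z_1,\dots,z_m$ independently from $D$. Given the point of interest $x=(z,0)$ and the further points $(z_1,1),\dots,(z_m,1)$, all labeled by $c$, the report gives expected weight at least $1/6-\varepsilon$ to labels other than the true outcome $c(z,1)$.*

*Proof.* As a function of $z$ and the labeled points $z_1,\dots,z_m$, the report satisfies Axioms 1 and 2. Apply Theorem 6.1. ∎

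## 7 The Price of the Third Label

Every task uses only two labels. One might therefore suspect that the hard distributions already defeat monotone measures in binary domains. They do not, and we can determine exactly what the third label costs on them.

**Theorem 7.1.** *Restrict attention to task distributions.*

*(a) If only the two labels of the task are available, a measure satisfying Axioms 1 and 2 has error tending to 0, uniformly over tasks.*

*(b) If $\mathcal Y=\mathbb Z_3$, the minimum of $\limsup_m\mathrm{Err}_m(\phi)$ over measures satisfying Axioms 1 and 2 is exactly $1/3$.*

*Proof.* For four-point sets $Q,Q'$, write $Q\succ_xQ'$ if some task has $Q\cup\{x\}$ in one class and $Q'$ in the other. Let $R,R'$ be the tags of these classes. By (P2), every task containing $Q\cup Q'$ contains a point from the core of $R$ and a point from the core of $R'$, in any triangle through it. So its tags are $R,R'$, and by (P1) it is the same task. Hence $Q\succ_xQ'$ and $Q'\succ_xQ$ cannot both hold.

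Say that a multiset $X$ *dominates* $X'$ if some four-point set $Q\subseteq X$ satisfies $Q\succ_xQ'$ for all four-point sets $Q'\subseteq X'$. Two multisets cannot dominate each other. Let $q(X,X')$ be 1 if $X$ dominates $X'$, 0 if $X'$ dominates $X$, and $1/2$ otherwise. Then $q(X,X')+q(X',X)=1$, and $q$ is nondecreasing in $X$ and nonincreasing in $X'$.

Write $X_\ell$ for the points labeled $\ell$. With two labels $\ell,\ell'$, put $\phi_\ell=q(X_\ell,X_{\ell'})$. With three labels, put
$$\phi_\ell=\frac13\sum_{k\ne\ell}q(X_\ell,X_k).$$
Both measures satisfy the axioms.

Under a task distribution, the sample contains four distinct points from the class of $x$, except with probability at most $\Pr[\mathrm{Bin}(m,1/8)\le3]$, which tends to 0. These points dominate the sample of the other class, and they dominate the empty set. So the correct label receives weight 1 from the first measure and $2/3$ from the second. Theorem 6.1 gives the matching lower bound in (b). ∎

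## 8 Conclusions and Future Work

With three or more labels, Normalization and Monotonicity are incompatible with distribution-free accuracy on a class of bounded dimension. No choice of kernel, metric or aggregation method avoids this. A multiclass theory of data-driven influence must weaken one of the two axioms, or restrict the classifiers or distributions it covers.

Several questions remain. First, Theorem 7.1(a) concerns only task distributions. We do not know whether every *binary* class of finite VC dimension can be learned by a monotone measure under all distributions.

Second, our bound concerns the weights that a measure reports. It does not rule out a monotone measure whose heaviest label is usually correct, but it shows that selecting this label cannot then be a monotone operation.

Finally, our class is designed for the proof and its tasks live in enormous graphs. It would be valuable to know which familiar multiclass models contain such cycles, and whether a combinatorial dimension characterizes the classes that monotone measures can learn.
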